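\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Symn}{\mathcal{S}^{n\times n}}
\newcommand{\cS}{\mathcal{S}_{\lambda}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bN}{\bm{N}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
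\newcommand{\bZ}{\bm{Z}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bGa}{\bm{\Gamma}}
\newcommand{\bDe}{\bm{\Delta}}
\newcommand{\bOm}{\bm{\Omega}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Spectrally Constrained Optimization with Affine Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garner, Lerman and Zhang showed that one spectral decomposition and one linear program minimize a linear function under arbitrary linear inequalities on the ordered eigenvalues of a symmetric matrix. We extend this result to models with $p$ additional affine constraints on the entries. For every bounded eigenvalue constraint set, convex or not, a randomized algorithm finds a global $\epsilon$-solution with an expected $(p/\epsilon)^{\mathcal{O}(p)}$ spectral decompositions and linear programs. This count is independent of the size of the matrix and of the number of eigenvalue constraints. For $p=1$, a count of $\mathcal{O}(\log(1/\epsilon))$ suffices. For every $p\geq2$, we prove that $\epsilon^{-\Omega(p)}$ linear programs are necessary and that the exact problem is NP-hard.
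\end{abstract}

\section{Introduction}
Positive semidefiniteness with bounded rank, bounded condition number and prescribed spectrum are all linear conditions on the vector $\bl(\bX)$ of eigenvalues of a symmetric matrix, listed in descending order. Garner, Lerman and Zhang \cite{GLZ23} studied the general set of this kind,
\[
\cS:=\{\bX\in\Symn \mid \bl(\bX)\in\cP\},\qquad
\cP:=\{\bmu\in\R^n\mid \bA\bmu\leq\bb,\ \mu_1\geq\dots\geq\mu_n\}.
\]
Although $\cS$ is often non-convex, their Theorem 5 minimizes any linear function over it with one spectral decomposition and one linear program over $\cP$. Most applications also constrain the entries of $\bX$, a case which \cite{GLZ23} leaves for future work. The basic model with both types of constraints is
\begin{align}\label{eqn:model}\tag{SCO-Aff}
v^*:=\min&\;\ip{\bC_0}{\bX}\\
\text{s.t.}&\;\ip{\bC_i}{\bX}=c_i,\quad i=1,\dots,p,\nonumber\\
&\;\bA\bl(\bX)\leq\bb,\quad \bX\in\Symn,\nonumber
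\end{align}
where the $\bC_i$ are non-zero symmetric matrices and $v^*=+\infty$ in the infeasible case. We assume that $\cP$ is non-empty and that a bound $R>0$ with $\|\bmu\|\leq R$ on $\cP$ is given. Nothing else is assumed about $(\bA,\bb)$.

\begin{definition}\label{def:sol}
Let $\epsilon\in(0,1/2]$. A matrix $\bX$ is \emph{$\epsilon$-feasible} if $\bX\in\cS$ and $|\ip{\bC_i}{\bX}-c_i|\leq\epsilon R\|\bC_i\|_F$ for $i=1,\dots,p$. It is an \emph{$\epsilon$-solution} if also $\ip{\bC_0}{\bX}\leq v^*+\epsilon R\|\bC_0\|_F$. To solve \eqref{eqn:model} \emph{to accuracy $\epsilon$} is to return an $\epsilon$-solution or to report correctly that the model is infeasible.
\end{definition}

The eigenvalue constraints thus hold exactly, and the objective is compared with the global minimum. As in Theorem 5 of \cite{GLZ23}, our algorithms use exact real arithmetic. One \emph{step} consists of at most one spectral decomposition of order at most $n$, at most one linear program over $\cP$, and a number of elementary operations polynomial in $n$ and $p$. Elementary operations are arithmetic, comparisons, square roots and draws of standard normal variables.

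\subsection{Literature Review}
For $p=0$, the reduction to $\cP$ is also an instance of the theory of Gowda \cite{Gowda}, on which Ito and Louren\c{c}o \cite{IL} based a projected gradient method. Zhao \cite{Zhao} described the convex hull of $\cS$. Model \eqref{eqn:model} is the generalized semidefinite program of \cite{GLZ24}, where approximate KKT points of a factorized reformulation are computed. Projection methods for related feasibility problems appear in \cite{IL,Mohan}. These methods do not guarantee global solutions for $p\geq1$.

Global results are known when the spectrum is prescribed, that is, when $\cP$ is a point. With one affine constraint the convex relaxation is then exact, a fact which belongs to the theory of generalized numerical ranges; see \cite{AYT,CDRS}. Chandrasekaran, Duff, Rodriguez and Shu \cite{CDRS} prove exactness for more constraints when the $\bC_i$ satisfy a non-crossing condition. For the spectrum $(1,0,\dots,0)$, the model is a quadratic program on the sphere, and the algebraic methods of \cite{Barvinok,GP,Bienstock} reach high accuracy in time polynomial in $n$, with a degree that grows with $p$.

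For optimization over a polytope, approximation schemes exist for classes of objectives depending on few linear forms \cite{MS}, while exact minimization can be NP-hard with two forms \cite{PV,Matsui}. Such schemes use the convexity of the feasible set to search its low-dimensional image. The image of $\cS$ need not be convex.

\subsection{Contributions: Global Solutions with Coordinate Constraints}
Our main result, Theorem~\ref{thm:main}, solves \eqref{eqn:model} globally for arbitrary data, with no constraint qualification or non-crossing condition. Together with the lower bounds, it gives the following step counts.
\begin{center}
\begin{tabular}{|c|l|l|}
\hline
 & sufficient & necessary, for fixed $p$\\ \hline
$p=0$ & $1$ \ \cite{GLZ23} & \\
$p=1$ & $\mathcal{O}(\log(1/\epsilon))$ \ (Theorem~\ref{thm:one}) & \\
$p\geq2$ & $(p/\epsilon)^{\mathcal{O}(p)}$ \ (Theorem~\ref{thm:main}) & $\Omega(\epsilon^{-\lfloor p/2\rfloor/4})$ \ (Theorem~\ref{thm:oracle})\\ \hline
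\end{tabular}
\end{center}
The constants in the upper bounds are absolute. To our knowledge, this is the first approximation scheme for \eqref{eqn:model} with general $(\bA,\bb)$. Theorem~\ref{thm:hard} adds that the exact problem is NP-hard from $p=2$ on. The case $p=1$ is a modest extension of known hidden convexity, included to locate this threshold.

The algorithm lists candidates for the eigenvectors belonging to the few largest and smallest eigenvalues of a solution. Once these vectors are fixed, the remaining problem is almost convex. The main work is to produce a short list which serves every $(\bA,\bb)$ at once.

Several ingredients come from earlier work. The Hessian of a linear function on an isospectral set was computed by Brockett \cite{Brockett}, and bounding negative curvature by the number of constraints is familiar from trust-region theory \cite{Yuan}. Our rounding is in the spirit of the rank reductions in \cite{Pataki,LX}. Random perturbations are known to separate eigenvalues \cite{APSSS}; we prove the version we need. The encoding of binary variables by a parabola follows Matsui \cite{Matsui}.

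\subsection{Organization}
Section~\ref{sec:round} develops the rounding procedure, and Section~\ref{sec:one} applies it to $p=1$. Section~\ref{sec:frames} constructs the list of eigenvectors, Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:lower} gives the lower bounds. Three technical lemmas are proved in the Appendix.

We write $[n]:=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$, $\|\cdot\|_2$ for the Frobenius and spectral norms. Majorization $\bz\prec\bmu$ means that, for each $j$, the $j$ largest entries of $\bz$ sum to at most the $j$ largest entries of $\bmu$, with equality for the full sums.

\section{Rounding into the Eigenvalue Constraint Set}\label{sec:round}
We use two classical facts \cite{MOA}. The first is the basis of Theorem 5 of \cite{GLZ23}.

\begin{fact}\label{fact:trace}
For $\bC\in\mathcal{S}^{\ell\times\ell}$ and descending $\bmu\in\R^\ell$, the minimum of $\ip{\bC}{\bZ}$ subject to $\bl(\bZ)=\bmu$ is $\sum_j\lambda_{\ell+1-j}(\bC)\mu_j$. It is attained by a matrix which is diagonal in any given orthonormal eigenbasis of $\bC$.
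\end{fact}

\begin{fact}\label{fact:fan}
For symmetric $\bZ_i$ and $t_i\geq0$, we have $\bl(\sum_it_i\bZ_i)\prec\sum_it_i\bl(\bZ_i)$.
\end{fact}

By Fact~\ref{fact:fan}, the spectrum of a convex combination of points of $\cS$ is majorized by a point of $\cP$. The next lemma restores the exact spectrum.

\begin{lemma}\label{lem:round}
Let $\bmu\in\R^\ell$ be descending and $\bZ,\bB_0,\dots,\bB_k\in\mathcal{S}^{\ell\times\ell}$ with $\bl(\bZ)\prec\bmu$. Each of the following can be computed with one spectral decomposition and polynomially many elementary operations.
\begin{enumerate}
\item[(a)] Matrices $\bZ',\bZ''$ with $\ip{\bB_i}{\bZ'}=\ip{\bB_i}{\bZ}$ for $i\in[k]$, $\bl(\bZ'')=\bmu$, and $\|\bZ''-\bZ'\|_F\leq\sqrt{2k}\,(\mu_1-\mu_\ell)$.
\item[(b)] If $k=1$, a matrix $\bZ''$ with $\bl(\bZ'')=\bmu$, $\ip{\bB_1}{\bZ''}=\ip{\bB_1}{\bZ}$ and $\ip{\bB_0}{\bZ''}\leq\ip{\bB_0}{\bZ}$.
\end{enumerate}
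\end{lemma}

\begin{proof}
Write $\bZ=\bQ\Diag(\bz)\bQ^\top$. We modify $\bz$ while maintaining a partition of $[\ell]$ into intervals $I$ with $\bz_I\prec\bmu_I$, starting from one interval. Sort each $\bz_I$ in descending order, permuting the columns of $\bQ$ accordingly. Whenever a proper partial sum of $\bz_I$ equals that of $\bmu_I$, split $I$ there. Both parts inherit the majorization.

When no split is possible, all proper partial-sum inequalities are strict. Every small change of $\bz$ preserving the sum on each interval then preserves the majorizations. These changes form a space of dimension $\sum_I(|I|-1)$. If this exceeds $k$, choose a non-zero change which preserves $\ip{\bB_i}{\bQ\Diag(\bz)\bQ^\top}$ for $i\in[k]$ and does not increase it for $i=0$. Move along it until a proper partial sum becomes tight, and split again. Along this line the order of the entries changes at most $\ell^2$ times, and between changes the inequalities are linear, so the stopping point is found in polynomially many operations.

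After fewer than $\ell$ moves we have $\sum_I(|I|-1)\leq k$. At most $2k$ indices then lie in non-singleton intervals, and $z_j=\mu_j$ at all other indices. As $z_j\in[\mu_\ell,\mu_1]$, part (a) holds with $\bZ'=\bQ\Diag(\bz)\bQ^\top$ and $\bZ''=\bQ\Diag(\bmu)\bQ^\top$.

If $k=1$, either $\bz=\bmu$ or a single interval $I$ of size two remains. The symmetric $2\times2$ matrices with spectrum majorized by $\bmu_I$ form a planar disk, whose boundary consists of those with spectrum $\bmu_I$. Move the block $\Diag(\bz_I)$ to this boundary in a direction which preserves the form $\bB_1$ and does not increase the form $\bB_0$. This proves (b).
\end{proof}

\section{Solving SCO-Aff with One Affine Constraint}\label{sec:one}
With one constraint the rounding loses nothing, so bisection on a multiplier is enough.

\begin{theorem}\label{thm:one}
For $p=1$, a deterministic algorithm solves \eqref{eqn:model} to accuracy $\epsilon$ in $\mathcal{O}(\log(1/\epsilon))$ steps.
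\end{theorem}

\begin{proof}
Scale so that $R=\|\bC_0\|_F=\|\bC_1\|_F=1$. For $y\in\R$, one step yields a minimizer $\bX_y$ of $\ip{\bC_0+y\bC_1}{\bX}$ over $\cS$, by Fact~\ref{fact:trace}. With $g(y):=\ip{\bC_1}{\bX_y}-c_1$ we have
\begin{equation}\label{eqn:dual}
\ip{\bC_0}{\bX_y}+y\,g(y)\leq v^*.
\end{equation}
If the model is feasible, then $y\,g(y)\leq2$. Suppose $y\,g(y)\geq0$ for one of $y=\pm2/\epsilon$. Then either $|g(y)|\leq\epsilon$ and $\bX_y$ is an $\epsilon$-solution, or the model is infeasible.

Otherwise $g(-2/\epsilon)>0>g(2/\epsilon)$, and bisection finds $y_-<y_+\leq y_-+\epsilon/2$ with $g(y_-)>0\geq g(y_+)$. Choose $t\in[0,1]$ so that $\bZ=t\bX_{y_-}+(1-t)\bX_{y_+}$ satisfies $\ip{\bC_1}{\bZ}=c_1$. By \eqref{eqn:dual} and $g(y_-)\leq g(y_-)-g(y_+)\leq2$,
\[
\ip{\bC_0}{\bZ}\leq v^*+t\,g(y_-)(y_+-y_-)\leq v^*+\epsilon.
\]
Fact~\ref{fact:fan} and Lemma~\ref{lem:round}(b), with $\bmu=t\bl(\bX_{y_-})+(1-t)\bl(\bX_{y_+})\in\cP$, give an $\epsilon$-solution.
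\end{proof}

\begin{remark}
Section 6.2 of \cite{GLZ23} replaces the subproblem $\min\{\ip{\bC}{\bX}\mid\bX\in\cS,\ \|\bX-\bX_0\|_F\leq1\}$ by a relaxation. By Lemma~\ref{lem:round}(b) with $\bB_1=\bX_0$, this subproblem is equivalent to the convex program
\[
\min\left\{\ip{\bC}{\bZ}\;\middle|\;\bmu\in\cP,\ \bl(\bZ)\prec\bmu,\ \|\bmu\|^2-2\ip{\bX_0}{\bZ}+\|\bX_0\|_F^2\leq1\right\}.
\]
\end{remark}

\section{Locating the Extreme Eigenvectors}\label{sec:frames}
Let $\bH_1,\dots,\bH_k\in\Symn$ be orthonormal, and set
\[
\cL(\bX):=(\ip{\bH_i}{\bX})_{i\in[k]},\qquad\cL^*(\by):=\sum_iy_i\bH_i.
\]
Then $\|\cL(\bX)\|\leq\|\bX\|_F$ and $\|\cL^*(\by)\|_F=\|\by\|$. The data $(\bA,\bb)$ play no role in this section.

\subsection{Optimality Conditions for a Penalized Model}
We first show that any matrix can be rotated, with little change in $\cL$, until it commutes with a member of a $k$-parameter family and has its eigenvalues in nearly the same order.

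\begin{lemma}\label{lem:penalty}
Let $\bX_0,\bm{F}\in\Symn$ with $\|\bX_0\|_F\leq1$ and $\|\bm{F}\|_F\leq s$, where $s,\epsilon>0$. There exist $\by\in\R^k$ with $\|\by\|\leq4s/\epsilon$, orthonormal eigenvectors $\bq_j$ of $\bM:=\bm{F}+\cL^*(\by)$ for the eigenvalues $\lambda_j(\bM)$, and a product $\pi$ of at most $k$ adjacent transpositions of $[n]$, such that
\[
\bX:=\sum_j\lambda_j(\bX_0)\,\bq_{\pi(j)}\bq_{\pi(j)}^\top\quad\text{satisfies}\quad\|\cL(\bX-\bX_0)\|\leq\epsilon.
\]
\end{lemma}

\begin{proof}
Put $\rho=4s/\epsilon^2$. Let $\bX$ maximize $\Phi(\bX):=\ip{\bm{F}}{\bX}-\frac{\rho}{2}\|\cL(\bX-\bX_0)\|^2$ over the compact set $\{\bX\mid\bl(\bX)=\bl(\bX_0)\}$. From $\Phi(\bX)\geq\Phi(\bX_0)$ we get $\frac\rho2\|\cL(\bX-\bX_0)\|^2\leq2s$, that is, $\|\cL(\bX-\bX_0)\|\leq\epsilon$. Hence $\by:=-\rho\cL(\bX-\bX_0)$ has norm at most $4s/\epsilon$, and $\nabla\Phi(\bX)=\bM$.

For skew-symmetric $\bOm$, consider $t\mapsto\Phi(e^{t\bOm}\bX e^{-t\bOm})$, and write $[\bOm,\bX]=\bOm\bX-\bX\bOm$. The first derivative at $0$ is $\ip{\bM}{[\bOm,\bX]}$. It vanishes for all $\bOm$, so $\bM$ and $\bX$ commute. Take a common orthonormal eigenbasis, with $\bM\bq_a=\mu_a\bq_a$ and $\bX\bq_a=x_a\bq_a$. Order it by descending $\mu_a$, breaking ties by descending $x_a$. In this basis the second derivative is
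\[
\ip{\bM}{[\bOm,[\bOm,\bX]]}-\rho\|\cL([\bOm,\bX])\|^2
=-2\sum_{a<b}\Omega_{ab}^2(\mu_a-\mu_b)(x_a-x_b)-\rho\|\cL([\bOm,\bX])\|^2.
\]
Call a pair $a<b$ an inversion if $x_a<x_b$. The tie-breaking rule gives $\mu_a>\mu_b$ for every inversion. If there were more than $k$ inversions, some non-zero $\bOm$ supported on them would satisfy the $k$ equations $\cL([\bOm,\bX])=\bm{0}$. The second derivative would then be positive, a contradiction. So there are at most $k$ inversions, and at most $k$ adjacent transpositions sort $(x_a)$.
\end{proof}

It is not enough to enumerate $\by$ on a grid, because eigenvectors are unstable when eigenvalues cluster. We choose $\bm{F}$ to deal with this. A deterministic part of $\bm{F}$ confines the extreme eigenvectors of $\bM$ near a subspace whose dimension is bounded independently of $n$. A random part separates the corresponding eigenvalues.

\subsection{A Short List of Frames}
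Fix $\epsilon\in(0,1/2]$ and define
\begin{gather*}
r=\lceil8k/\epsilon^2\rceil,\qquad s=r+k,\qquad\beta=4s/\epsilon,\qquad d=\lceil64k\beta^2\rceil+2s,\\
\theta=\epsilon/(50d),\qquad\kappa=\theta^{18},\qquad\sigma=\theta^{20},\qquad\gamma=\theta^{34}.
\end{gather*}
These numbers and their reciprocals are at most $(k/\epsilon)^{\mathcal{O}(1)}$, and $\theta d\leq1/100$. We now define index sets $J\subseteq J'\subseteq[n]$, a subspace $V$, a matrix $\bG$ and, for $\|\by\|\leq\beta$, a matrix $\bW_{\by}\in\R^{n\times n_{\by}}$ with orthonormal columns.

If $n\leq d$, put $J=J'=[n]$, $V=\R^n$, $\bG=\bm{0}$ and $\bW_{\by}=\bI$. Write $j'=j$ for $j\in J'$.

If $n>d$, let $J$ consist of the first $r$ and last $r$ indices, and $J'$ of the first $s$ and last $s$. Let $\bv_1,\dots,\bv_n$ be orthonormal eigenvectors of $\sum_i\bH_i^2$, by descending eigenvalue, and put
\[
V=\operatorname{span}\{\bv_1,\dots,\bv_d\},\qquad
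\bG=\sum_{j=d-2s+1}^{d-s}\bv_j\bv_j^\top-\sum_{j=d-s+1}^{d}\bv_j\bv_j^\top.
\]
The columns of $\bW_{\by}$ are an orthonormal basis of the span of the eigenvectors of $\bG+\cL^*(\by)$ whose eigenvalues have modulus at least $1/4$. Write $j'=j$ for $j\leq s$ and $j'=j-n+n_{\by}$ for $j>n-s$.

In both cases, for a symmetric matrix $\bGa$ with range in $V$, let
\[
\bN_{\by}:=\bW_{\by}^\top\big(\bG+\bGa+\cL^*(\by)\big)\bW_{\by}.
\]
Note that $\bW_{\by}$ does not depend on $\bGa$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:local}
Let $\|\by\|\leq\beta$, and let $\bm{P}_V$ be the orthogonal projector onto $V$.
\begin{enumerate}
\item[(a)] We have $|J'|\leq n_{\by}\leq d$, and all singular values of $\bm{P}_V\bW_{\by}$ are at least $\sqrt3/2$.
\item[(b)] Let $\bM=\bG+\bGa+\cL^*(\by)+\bDe$ be symmetric, with $\|\bGa\|_2\leq\kappa/2$ and $\|\bDe\|_2\leq\kappa^2$. If $j\in J'$ and $\bq$ is a unit eigenvector of $\bM$ for $\lambda_j(\bM)$, then $\bu:=\bW_{\by}^\top\bq$ satisfies
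\[
\|\bq-\bW_{\by}\bu\|\leq4\kappa,\qquad\|\bN_{\by}\bu-\lambda_{j'}(\bN_{\by})\bu\|\leq12\kappa^2.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:repel}
Let $\bN$ be a random symmetric $\ell\times\ell$ matrix with a positive density whose logarithm is $L$-Lipschitz in the Frobenius norm. For every $\eta>0$,
\[
\mathbb{E}\prod_{a<b}\left(1+\frac{\eta(b-a)}{\lambda_a(\bN)-\lambda_b(\bN)}\right)\leq\exp(L\eta\,\ell^{3/2}).
\]
\end{lemma}

Divide $[n_{\by}]$ into \emph{clusters} by cutting between $a$ and $a+1$ whenever $\lambda_a(\bN_{\by})-\lambda_{a+1}(\bN_{\by})>\gamma$. Let $\bw_a$ be orthonormal eigenvectors of $\bN_{\by}$ for $\lambda_a(\bN_{\by})$. For $j\in J'$, let $K$ be the cluster containing $j'$ and define
\[
\mathcal{Q}_j(\by):=\begin{cases}
\{\bW_{\by}\bw_{j'}\}&\text{if }|K|=1,\\[2pt]
\big\{\sum_{a\in K}t_a\bW_{\by}\bw_a\;\big|\;t_a\in\theta^2\mathbb{Z}\cap[-1,1]\big\}&\text{if }|K|\geq2.
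\end{cases}
\]
A \emph{frame} is a matrix $\bU=[\bu_j]_{j\in J}$ with orthonormal columns in $\R^n$.

\begin{algorithm}[ht]
\caption{Listing Frames}\label{alg:frames}
\begin{algorithmic}[1]
\State Draw $\bGa$ from the symmetric matrices with range in $V$, with density proportional to $\exp(-\|\bGa\|_F/\sigma)$. Repeat until $\|\bGa\|_F\leq\kappa/2$. Set $\cU=\emptyset$.
\For{$\by\in(\kappa^2/k)\mathbb{Z}^k$ with $\|\by\|\leq\beta$}
\For{each $(\hat{\bq}_j)\in\prod_{j\in J'}\mathcal{Q}_j(\by)$ and each injection $\pi:J\to J'$ moving at most $2k$ indices}
\State If $\hat{\bU}=[\hat{\bq}_{\pi(j)}]_{j\in J}$ has full column rank, add $\hat{\bU}(\hat{\bU}^\top\hat{\bU})^{-1/2}$ to $\cU$.
\EndFor
\EndFor
\State \textbf{Return} $\cU$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:frames}
The expected number of steps of Algorithm~\ref{alg:frames} and the expected size of $\cU$ are $(k/\epsilon)^{\mathcal{O}(k)}$. Every output $\cU$ has the following property. For each $\bX_0\in\Symn$ with $\|\bX_0\|_F\leq1$, there are $\bU\in\cU$ and $\tilde{\bX}\in\Symn$ with
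\[
\bl(\tilde{\bX})=\bl(\bX_0),\qquad\tilde{\bX}\bu_j=\lambda_j(\bX_0)\bu_j\ \ (j\in J),\qquad\|\cL(\tilde{\bX}-\bX_0)\|\leq2\epsilon.
\]
\end{theorem}

\begin{proof}
\emph{Size of the list.} In one draw, $\bGa$ has a uniform direction and $\|\bGa\|_F/\sigma$ has a Gamma distribution with integer shape at most $d^2$. Both can be generated from normal variables. By Markov's inequality, a draw is rejected with probability at most $2\sigma d^2/\kappa\leq1/2$. Conditioning on acceptance therefore at most doubles the expectation of a non-negative variable, and we may work with one unconditioned draw.

Fix $\by$ and write $\bW=\bW_{\by}$. By Lemma~\ref{lem:local}(a), $\bm{T}:=\bm{P}_V\bW(\bW^\top\bm{P}_V\bW)^{-1}$ satisfies $\bW^\top\bm{T}=\bI$ and $\|\bm{T}\|_2^2\leq4/3$. Thus $\bZ\mapsto\bm{T}\bZ\bm{T}^\top$ is a right inverse, of norm at most $2$, of the map $\bGa\mapsto\bW^\top\bGa\bW$ on symmetric matrices with range in $V$. If $\mathcal{K}$ is the kernel of this map, the density of $\bW^\top\bGa\bW$ at $\bZ$ is proportional to
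\[
\int_{\mathcal{K}}\exp\big(-\|\bm{T}\bZ\bm{T}^\top+\bY\|_F/\sigma\big)\,d\bY.
\]
Its logarithm is $(2/\sigma)$-Lipschitz. The same holds for the density of the translate $\bN_{\by}$.

Let $D$ be the number of pairs $a<b$ in a common cluster, and apply Lemma~\ref{lem:repel} with $\eta=\theta^{22}$. Such a pair has $\lambda_a(\bN_{\by})-\lambda_b(\bN_{\by})\leq(b-a)\gamma$, so its factor is at least $\eta/\gamma=\theta^{-12}$. All other factors are at least $1$. Hence
\[
\mathbb{E}\,\theta^{-12D}\leq\exp(2\theta^2d^{3/2})\leq3.
\]
If $j'$ lies in a cluster of size $\ell\geq2$, then $|\mathcal{Q}_j(\by)|\leq(3/\theta^2)^\ell\leq\theta^{-6(\ell-1)}$, and the last bound also holds for $\ell=1$. The map $j\mapsto j'$ is injective because $n_{\by}\geq|J'|$. Therefore
\[
\prod_{j\in J'}|\mathcal{Q}_j(\by)|\leq\prod_{\text{clusters }K}\theta^{-6|K|(|K|-1)}=\theta^{-12D}.
\]
There are at most $(3\beta k/\kappa^2)^k$ grid points and $(d^2+1)^{2k}$ injections. The expected number of inner iterations is thus at most $6(3\beta k/\kappa^2)^k(d^2+1)^{2k}=(k/\epsilon)^{\mathcal{O}(k)}$.

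\emph{Covering property.} We have $\|\bG+\bGa\|_F\leq\sqrt{2s}+1\leq s$. Lemma~\ref{lem:penalty} with $\bm{F}=\bG+\bGa$ gives a multiplier $\by_0$ with $\|\by_0\|\leq\beta$, eigenvectors $\bq_j$, a permutation $\pi$ and a matrix $\bX$. The permutation moves at most $2k$ indices, each by at most $k$ places. So $\pi(J)\subseteq J'$, and $\pi|_J$ is one of the injections in the algorithm.

Round $\by_0$ toward zero to a grid point $\by$. Then $\|\by\|\leq\beta$, and Lemma~\ref{lem:local}(b) applies with $\bDe=\cL^*(\by_0-\by)$. Let $j\in J'$ and let $K$ be the cluster of $j'$. Eigenvalues of $\bN_{\by}$ with index outside $K$ differ from $\lambda_{j'}(\bN_{\by})$ by more than $\gamma$. Hence the distance from $\bq_j$ to $\operatorname{span}\{\bW_{\by}\bw_a\mid a\in K\}$ is at most
\[
4\kappa+12\kappa^2/\gamma\leq13\theta^2.
\]
If $|K|=1$, one of $\pm\bq_j$ is within $26\theta^2$ of $\bW_{\by}\bw_{j'}$. If $|K|\geq2$, then $\bq_j$ is within $13\theta^2+\theta^2\sqrt d$ of $\mathcal{Q}_j(\by)$. Changing the sign of $\bq_j$ does not affect $\bX$, so in both cases we may choose $\hat{\bq}_j\in\mathcal{Q}_j(\by)$ with $\|\hat{\bq}_j-\bq_j\|\leq\theta$.

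Let $\bU\in\cU$ be the frame produced by these choices, and put $\bQ=[\bq_{\pi(j)}]_{j\in J}$ and $\bQ_\perp=[\bq_{\pi(j)}]_{j\notin J}$. The frame exists because $\|\hat{\bU}-\bQ\|_F\leq\theta\sqrt d<1$. As the polar factor of $\hat{\bU}$, it is a nearest frame to $\hat{\bU}$, so $\delta:=\|\bU-\bQ\|_F\leq2\theta\sqrt d$.

By a polar decomposition, we can complete $\bU$ to an orthogonal matrix $[\bU,\bU_\perp]$ so that $\bU_\perp^\top\bQ_\perp$ is positive semidefinite, with eigenvalues $t_i\in[0,1]$. Then
\[
\|\bU_\perp-\bQ_\perp\|_F^2=2\sum_i(1-t_i)\leq2\sum_i(1-t_i^2)=2\|(\bU-\bQ)^\top\bQ_\perp\|_F^2\leq2\delta^2.
\]
Obtain $\tilde{\bX}$ from $\bX$ by replacing the eigenbasis $[\bQ,\bQ_\perp]$ with $[\bU,\bU_\perp]$. These bases are within $2\delta$ in the Frobenius norm and $\|\bX\|_2\leq1$, so $\|\tilde{\bX}-\bX\|_F\leq4\delta\leq\epsilon$. Together with $\|\cL(\bX-\bX_0)\|\leq\epsilon$, this completes the proof.
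\end{proof}

\section{Solving SCO-Aff with Several Affine Constraints}\label{sec:main}
We now combine the frames with the rounding procedure. The result approximates the whole image $\cL(\cS)$.

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1/2]$. There are randomized algorithms, whose output is always correct, for the following tasks.
\begin{enumerate}
\item[(a)] Given orthonormal $\bH_1,\dots,\bH_k$, compute a finite set $\mathcal{N}\subset\cS$ such that every $\bX_0\in\cS$ has some $\bX\in\mathcal{N}$ with $\|\cL(\bX-\bX_0)\|\leq\epsilon R$. The expected number of steps and the expected size of $\mathcal{N}$ are $(k/\epsilon)^{\mathcal{O}(k)}$.
\item[(b)] For $p\geq1$, solve \eqref{eqn:model} to accuracy $\epsilon$ in an expected $(p/\epsilon)^{\mathcal{O}(p)}$ steps.
\end{enumerate}
The implied constants are absolute, and $(\bA,\bb)$ is accessed only through linear programs over $\cP$.
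\end{theorem}

\begin{proof}
Scale so that $R=1$, and run Algorithm~\ref{alg:frames}. For $\bU\in\cU$ with orthogonal completion $\bU_\perp$, define
\begin{gather*}
\bX_{\bU}(\bmu,\bZ):=\sum_{j\in J}\mu_j\bu_j\bu_j^\top+\bU_\perp\bZ\bU_\perp^\top,\\
\mathcal{S}_{\bU}:=\{\bX_{\bU}(\bmu,\bZ)\mid\bmu\in\cP,\ \bl(\bZ)=(\mu_j)_{j\notin J}\}\subseteq\cS.
\end{gather*}
The block $\bZ$ is absent if $J=[n]$. Theorem~\ref{thm:frames} says that every point of $\cL(\cS)$ is within $2\epsilon$ of $\cL(\mathcal{S}_{\bU})$ for some $\bU\in\cU$.

A linear function $\ip{\bC}{\cdot}$ can be minimized over $\mathcal{S}_{\bU}$ in one step. Indeed, Fact~\ref{fact:trace} applied to $\bU_\perp^\top\bC\bU_\perp$ eliminates $\bZ$ and leaves a linear function of $\bmu\in\cP$. Given $\bt\in\R^k$, we may therefore run the Frank--Wolfe method on $\bx\mapsto\|\bx-\bt\|^2$ over $\conv\cL(\mathcal{S}_{\bU})$. For a convex function with $L$-Lipschitz gradient on a compact convex set of diameter $D$, its error after $T\geq1$ iterations is at most $2LD^2/(T+2)$ \cite[Theorem 1]{Jaggi}. Here $L=2$ and $D\leq2$. After $\lceil16/\epsilon^2\rceil$ iterations we hold a convex combination $\bX_{\bU}(\bmu,\bZ)$ of points of $\mathcal{S}_{\bU}$ with
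\[
\|\cL(\bX_{\bU}(\bmu,\bZ))-\bt\|\leq\dist(\bt,\cL(\mathcal{S}_{\bU}))+\epsilon.
\]
Here $\bmu\in\cP$ by convexity, and $\bl(\bZ)\prec(\mu_j)_{j\notin J}$ by Fact~\ref{fact:fan}.

If $J=[n]$, this matrix lies in $\mathcal{S}_{\bU}$. Otherwise apply Lemma~\ref{lem:round}(a) to $\bZ$ with $\bB_i=\bU_\perp^\top\bH_i\bU_\perp$. Since $\bmu$ is descending and $\|\bmu\|\leq1$, we have $\mu_{r+1}\leq r^{-1/2}$ and $\mu_{n-r}\geq-r^{-1/2}$. The rounding therefore changes $\cL$ by at most $2\sqrt{2k/r}\leq\epsilon$. In both cases we obtain $\bX_{\bU,\bt}\in\mathcal{S}_{\bU}$ with
\begin{equation}\label{eqn:slice}
\|\cL(\bX_{\bU,\bt})-\bt\|\leq\dist(\bt,\cL(\mathcal{S}_{\bU}))+2\epsilon.
\end{equation}

Let $\mathcal{N}$ consist of the matrices $\bX_{\bU,\bt}$ for $\bU\in\cU$ and $\bt\in(\epsilon/k)\mathbb{Z}^k$ with $\|\bt\|\leq1$. Its expected size and cost are $(k/\epsilon)^{\mathcal{O}(k)}$. Given $\bX_0\in\cS$, take $\bU$ from Theorem~\ref{thm:frames} and a grid point $\bt$ within $\epsilon$ of $\cL(\bX_0)$. Then $\dist(\bt,\cL(\mathcal{S}_{\bU}))\leq3\epsilon$, and \eqref{eqn:slice} gives $\|\cL(\bX_{\bU,\bt}-\bX_0)\|\leq6\epsilon$. Replacing $\epsilon$ by $\epsilon/6$ proves (a).

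For (b), apply (a) to an orthonormal basis of the span of $\bC_0,\dots,\bC_p$, so that $k\leq p+1$. If the model is feasible, it has a minimizer $\bX_0$. The corresponding $\bX\in\mathcal{N}$ satisfies $|\ip{\bC_i}{\bX-\bX_0}|\leq\epsilon R\|\bC_i\|_F$ for $0\leq i\leq p$, so it is an $\epsilon$-solution. Return the $\epsilon$-feasible member of $\mathcal{N}$ with least objective value, or report infeasibility if there is none.
\end{proof}

\begin{remark}
Part (a) also covers non-linear objectives. If $F(\bX)=f(\cL(\bX))$ with $f$ $L$-Lipschitz, the best member of $\mathcal{N}$ is within $\epsilon LR$ of the global minimum of $F$ over $\cS$. The function $f$ need not be convex or smooth.
\end{remark}

\begin{remark}
The proof applies to any compact convex set $\cP$ of descending vectors over which we can minimize linear functions. This extends the projection result \cite[Theorem 6]{GLZ23} to affine constraints. To project $\bY\in\Symn$, take $\bC_0=-\bY$ and apply (b) to each non-empty set $\cP\cap\{\|\bmu\|^2\leq i\epsilon R^2\}$, $i=1,\dots,\lceil1/\epsilon\rceil$. The output closest to $\bY$ is $\epsilon$-feasible, and its squared distance to $\bY$ exceeds the optimal one by at most $\epsilon R(R+2\|\bY\|_F)$.
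\end{remark}

\section{Lower Bounds}\label{sec:lower}
Fix $p\geq2$ and let $q=\lfloor p/2\rfloor$. The \emph{$\epsilon$-gap problem} is to distinguish the following two cases:
\begin{itemize}
\item[] \textsc{Yes}: $v^*\leq0$;
\item[] \textsc{No}: no $\epsilon$-feasible $\bX$ has $\ip{\bC_0}{\bX}\leq\epsilon R\|\bC_0\|_F$.
\end{itemize}
Solving \eqref{eqn:model} to accuracy $\epsilon$ decides this problem. Both lower bounds rest on the next lemma, which shows that two affine constraints can force a point of a polytope onto a parabola. It is proved in the Appendix. For $\bz\in\R^N$ with $N\geq2q$, put $\varphi_j(\bz):=z_{q+j}-z_j^2$ for $j\in[q]$.

\begin{lemma}\label{lem:gadget}
Let $n=1+2q+N$ and $R=6n^3$. There are an injective affine map $\bmu:\R^N\to\R^n$ and data $\bC_0,\dots,\bC_p,c_1,\dots,c_p$, all rational, computable in time polynomial in $n$, and depending only on $p$ and $N$, with the following properties. For every non-empty polytope $\cZ\subseteq[0,1]^N$, the polytope $\cP=\bmu(\cZ)$ consists of descending vectors of norm at most $R$, and:
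\begin{enumerate}
\item[(a)] if some $\bz\in\cZ$ has $\varphi_j(\bz)=0$ for all $j$, the instance is a \textsc{Yes} instance;
\item[(b)] if $\max_j\varphi_j(\bz)\geq\eta$ for all $\bz\in\cZ$, where $0<\eta\leq1$, it is a \textsc{No} instance for every $\epsilon\leq\eta^2/(10^6n^{11})$.
\end{enumerate}
\end{lemma}

The first bound is unconditional and holds in the model of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:oracle}
Fix $p\geq2$. Consider an algorithm, possibly randomized, which always decides the $\epsilon$-gap problem correctly and accesses $\cP$ only by requesting minimizers of linear functions. As $\epsilon\to0$, it needs $\Omega(\epsilon^{-q/4})$ such requests on some instance with $n=4q+1$.
\end{theorem}

\begin{proof}
Take $N=2q$, a positive integer $h$, and $\eta=1/(4h^2)$. Let $\mathcal{G}=\{i/(2h)\mid i\in[h]\}$. For $\bx\in\mathcal{G}^q$ put $\bz_{\bx}=(x_1,\dots,x_q,x_1^2,\dots,x_q^2)$, and define
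\[
\cZ_0=\conv\{\bz_{\bx}+\eta\bm{e}_{q+j}\mid\bx\in\mathcal{G}^q,\ j\in[q]\},\qquad\cZ_{\bx}=\conv(\cZ_0\cup\{\bz_{\bx}\}).
\]
Each $\cZ_{\bx}$ gives a \textsc{Yes} instance. The concave function $\sum_j\varphi_j$ is at least $\eta$ on $\cZ_0$, so $\cZ_0$ gives a \textsc{No} instance when $\epsilon\leq(\eta/q)^2/(10^6n^{11})$. This permits $h=\Omega(\epsilon^{-1/4})$.

Up to a constant, a request is a function $\psi(\bz)=\sum_j(a_jz_j+b_jz_{q+j})$. Say that it \emph{exposes} $\bx$ if $\psi(\bz_{\bx})<\min_{\cZ_0}\psi$. In that case $\psi_j(t):=a_jt+b_jt^2$ satisfies
\begin{equation}\label{eqn:expose}
\psi_j(x_j)<\psi_j(t)+\eta b_j\qquad\text{for all }t\in\mathcal{G},\ j\in[q],
\end{equation}
and in particular $b_j>0$. If $t_1<t<t_2$ lie in $\mathcal{G}$, then
\[
\psi_j(t)\leq\max_i\psi_j(t_i)-b_j(t-t_1)(t_2-t)\leq\max_i\psi_j(t_i)-\eta b_j,
\]
so $t_1$ and $t_2$ cannot both serve as $x_j$ in \eqref{eqn:expose}. Each coordinate thus has at most two possible values, and a request exposes at most $2^q$ points.

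Fix the answers for $\cZ_0$. For $\cZ_{\bx}$, give the same answer to each request which does not expose $\bx$; this answer is valid. Suppose that, with positive probability, the algorithm makes fewer than $(h/2)^q$ requests on $\cZ_0$. Then some fixed $\bx$ remains unexposed with positive probability, and on that event the algorithm wrongly answers \textsc{No} for $\cZ_{\bx}$.
\end{proof}

The second bound concerns Turing machines which read rational data, including $(\bA,\bb)$ and $\epsilon$. The exponential time hypothesis \cite{IP} asserts that, for some $\delta>0$, 3-SAT with $\nu$ variables cannot be decided in time $2^{\delta\nu}$ times a polynomial in the input length.

\begin{theorem}\label{thm:hard}
For every fixed $p\geq2$, the $\epsilon$-gap problem and the problem of deciding whether $v^*\leq0$ are NP-hard. Under the exponential time hypothesis, there is an absolute $c>0$ such that for no $p\geq2$ can the $\epsilon$-gap problem be decided in time $\epsilon^{-cp}$ times a polynomial in the input length.
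\end{theorem}

\begin{proof}
Take a formula with $\nu$ variables and three literals per clause. After padding, split the variables into $q$ groups of size $h=\lceil\nu/q\rceil$. Relax each variable to $[0,1]$, and require the literals of each clause to sum to at least $1$. For group $j$, with variables $x_1,\dots,x_h$, add coordinates $y_{il}\in[0,1]$ for $i<l$ and $z_j,z_{q+j}$, subject to
\[
y_{il}\geq x_i+x_l-1,\qquad z_j=\sum_i4^{-i}x_i,\qquad z_{q+j}=\sum_i16^{-i}x_i+2\sum_{i<l}4^{-i-l}y_{il}.
\]
These conditions define a polytope $\cZ\subseteq[0,1]^N$ of polynomial size. It is non-empty, as all $x_i$ and $y_{il}$ may equal $1/2$. A satisfying assignment, with $y_{il}=x_ix_l$, makes every $\varphi_j$ vanish.

On $\cZ$ we have
\[
y_{il}-x_ix_l\geq-\min\{x_ix_l,(1-x_i)(1-x_l)\}\geq-x_i(1-x_i),
\]
since the minimum is at most the average with weights $1-x_i$ and $x_i$. Using $\sum_{l>i}4^{-l}\leq4^{-i}/3$, we obtain
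\[
\varphi_j=\sum_i16^{-i}x_i(1-x_i)+2\sum_{i<l}4^{-i-l}(y_{il}-x_ix_l)\geq\frac13\sum_i16^{-i}x_i(1-x_i).
\]
If no variable of the formula lies in $[1/3,2/3]$, rounding satisfies every clause. So for an unsatisfiable formula, $\max_j\varphi_j\geq\frac{2}{27}16^{-h}\geq16^{-h-1}$ on $\cZ$.

Lemma~\ref{lem:gadget} now gives a polynomial reduction with $1/\epsilon=10^6n^{11}256^{h+1}$, which proves NP-hardness. Since $p\leq3q$, an algorithm with the stated running time would decide 3-SAT in time $2^{24c\nu}$ times a polynomial. Take $c=\delta/24$.
\end{proof}

\section{Conclusion}
Spectral decompositions and linear programs over $\cP$ suffice to solve \eqref{eqn:model} globally to any accuracy, and the number required does not depend on $n$. It is at most logarithmic in $1/\epsilon$ for one affine constraint, and it is $\epsilon^{-\Theta(p)}$ for each fixed $p\geq2$.

The constant in our exponent is large, so Theorem~\ref{thm:main} is a complexity result and not yet a practical method. We have also not analyzed the algorithms in finite precision. It remains open to find the best constant in the exponent and to remove the randomness from Algorithm~\ref{alg:frames}.

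\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:local}}
If $n\leq d$, part (a) is immediate. Also $\bM=\bN_{\by}+\bDe$, so (b) follows from Weyl's inequality. Assume $n>d$, and write $\bB=\bG+\cL^*(\by)$, $\bW=\bW_{\by}$ and $\bN=\bN_{\by}$.

(a) The matrix $\sum_i\bH_i^2$ is positive semidefinite with trace $k$. For a unit vector $\bx$ orthogonal to $\bv_1,\dots,\bv_{d-2s}$, it follows that
\begin{equation}\label{eqn:light}
\|\cL^*(\by)\bx\|\leq\|\by\|\Big(\sum_i\|\bH_i\bx\|^2\Big)^{1/2}\leq\beta\sqrt{\frac{k}{d-2s}}\leq\frac18.
\end{equation}
Applying the Courant--Fischer theorem to the $\pm1$ eigenspaces of $\bG$ gives
\begin{equation}\label{eqn:spikes}
\lambda_s(\bB)\geq7/8,\qquad\lambda_{n-s+1}(\bB)\leq-7/8.
\end{equation}
Hence $n_{\by}\geq2s=|J'|$. A unit vector $\bx$ in the range of $\bW$ equals $\bB\bx'$ for some $\bx'$ with $\|\bx'\|\leq4$. The matrix $(\bI-\bm{P}_V)\bB=(\bI-\bm{P}_V)\cL^*(\by)$ has spectral norm at most $1/8$, by \eqref{eqn:light} applied to its transpose. So $\|(\bI-\bm{P}_V)\bx\|\leq1/2$ and $\|\bm{P}_V\bx\|\geq\sqrt3/2$. In particular $n_{\by}\leq\dim V=d$.

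(b) By symmetry under a change of sign, we may assume $j\leq s$. We have $\|\bGa+\bDe\|_2\leq\kappa$, so \eqref{eqn:spikes} gives $\mu:=\lambda_j(\bM)\geq1/2$. The orthogonal complement of the range of $\bW$ is invariant under $\bB$, and $\bB$ has norm at most $1/4$ there. Put $\bv=\bq-\bW\bu$. Projecting $(\bB-\mu\bI)\bq=-(\bGa+\bDe)\bq$ onto this complement gives $\|\bv\|\leq4\kappa$. Multiplying the same equation by $\bW^\top$ gives
\[
(\bN-\mu\bI)\bu=-\bW^\top\bGa\bv-\bW^\top\bDe\bq,
\]
which has norm at most $3\kappa^2$.

It remains to show that $|\mu-\lambda_j(\bN)|\leq9\kappa^2$. By interlacing, $\mu\geq\lambda_j(\bW^\top\bM\bW)\geq\lambda_j(\bN)-\kappa^2$. Conversely, for $\bx=\bW\bm{a}+\bz$ with $\bW^\top\bz=\bm{0}$,
\begin{align*}
\bx^\top\bM\bx&\leq\bm{a}^\top\bN\bm{a}+\kappa^2\|\bm{a}\|^2+2\kappa\|\bm{a}\|\|\bz\|+(\tfrac14+\kappa)\|\bz\|^2\\
&\leq\bm{a}^\top(\bN+9\kappa^2\bI)\bm{a}+(\tfrac38+\kappa)\|\bz\|^2.
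\end{align*}
Thus $\mu\leq\max\{\lambda_j(\bN)+9\kappa^2,\frac38+\kappa\}$. Since $\mu\geq\frac12>\frac38+\kappa$, the claim follows.\qed

\subsection{Proof of Lemma~\ref{lem:repel}}
Let $f$ be the density, $\mathcal{C}=\{\bx\in\R^\ell\mid x_1>\dots>x_\ell\}$ and $v(\bx)=\prod_{a<b}(x_a-x_b)$. Weyl's integration formula \cite[Section 4.1]{AGZ} states that, for measurable $g\geq0$,
\[
\int g(\bN)\,d\bN=c_\ell\int\!\!\int_{\mathcal{C}}g(\bQ\Diag(\bx)\bQ^\top)\,v(\bx)\,d\bx\,d\bQ,
\]
where $d\bQ$ is Haar measure on the orthogonal group and $c_\ell$ is a constant. Put $\bw=-\eta(1,2,\dots,\ell)^\top$. At eigenvalues $\bx$, the product in the lemma equals $v(\bx+\bw)/v(\bx)$. Its expectation is therefore
\begin{multline*}
c_\ell\int\!\!\int_{\mathcal{C}}f(\bQ\Diag(\bx)\bQ^\top)\,v(\bx+\bw)\,d\bx\,d\bQ\\
\leq e^{L\|\bw\|}\,c_\ell\int\!\!\int_{\mathcal{C}+\bw}f(\bQ\Diag(\bx)\bQ^\top)\,v(\bx)\,d\bx\,d\bQ.
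\end{multline*}
Since $\mathcal{C}+\bw\subseteq\mathcal{C}$ and $f$ integrates to $1$, this is at most $e^{L\|\bw\|}\leq\exp(L\eta\,\ell^{3/2})$.\qed

\subsection{Proof of Lemma~\ref{lem:gadget}}
\emph{Construction.} Divide $[n]$ into $K=1+q+N$ consecutive blocks: $I_1=\{1\}$, then $I_{1+j}=\{2j,2j+1\}$ for $j\in[q]$, then $I_{1+q+i}=\{1+2q+i\}$ for $i\in[N]$. Put $w_a=\ell$ for $a\in I_\ell$. Define $\bmu=\bmu(\bz)$ by
\[
\bmu_{I_\ell}=\begin{cases}(-3\ell+1+z_{q+j},\,-3\ell)&\text{if }\ell=1+j,\ j\in[q],\\ -3\ell+z_i&\text{if }\ell=1+q+i,\ i\in[N],\end{cases}
\qquad\mu_1=-\sum_{a\geq2}w_a\mu_a.
\]
For $\bz\in[0,1]^N$ we have $\mu_a\in[-3n,-4]$ for $a\geq2$, and $0<\mu_1\leq3n^3$. So $\bmu$ is descending, entries in different blocks differ by at least $1$, $\|\bmu\|\leq R$, and $\bw^\top\bmu=0$.

Let $\bC_0=\Diag(\bw)$. For $j\in[q]$, with $a_j=1+2q+j$, impose
\[
X_{2j,2j}=1-3(1+j),\qquad X_{2j,2j+1}-X_{a_j,a_j}=3(1+q+j).
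\]
If $p$ is odd, repeat one constraint. All $\bC_i$ have Frobenius norm at most $n^2$. Finally, put
\[
\bY_j(\bz):=\begin{pmatrix}1&z_j\\ z_j&z_{q+j}\end{pmatrix},\qquad\text{so that}\quad\det\bY_j(\bz)=\varphi_j(\bz).
\]

(a) If every $\varphi_j(\bz)$ vanishes, then $\bY_j(\bz)$ has eigenvalues $1+z_{q+j}$ and $0$. In $\Diag(\bmu(\bz))$, replace block $I_{1+j}$ by $\bY_j(\bz)-3(1+j)\bI$ for each $j$. The resulting matrix is feasible and has objective value $\bw^\top\bmu=0$.

(b) Put $\alpha=6n^5\epsilon$ and $\omega=4R\sqrt\alpha$. Then $\alpha\leq\omega\leq24\sqrt6\,\eta/1000<\eta/12$. If the instance is not a \textsc{No} instance, some $\bX=\bQ\Diag(\bmu(\bz))\bQ^\top$, with $\bQ$ orthogonal and $\bz\in\cZ$, has objective value and constraint violations at most $\alpha$.

Let $\bE_\ell$ be the coordinate projector onto $I_1\cup\dots\cup I_\ell$, and let $\bPi_\ell=\bQ\bE_\ell\bQ^\top$. Since $\bC_0=K\bI-\sum_{\ell<K}\bE_\ell$ and $\ip{\bQ\bC_0\bQ^\top}{\bX}=\bw^\top\bmu=0$,
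\[
\ip{\bC_0}{\bX}=\sum_{\ell<K}\ip{\bPi_\ell-\bE_\ell}{\bX}.
\]
Fix $\ell<K$, let $\tau$ be the midpoint of the gap in $\bmu$ between blocks $\ell$ and $\ell+1$, and put $\bm{D}=\bE_\ell-\bQ^\top\bE_\ell\bQ$. The diagonal of $\bm{D}$ sums to zero. It is non-negative on the first $\ell$ blocks and non-positive elsewhere. Hence $\sum_a|D_{aa}|=2\ip{\bE_\ell}{\bm{D}}=\|\bm{D}\|_F^2$, and
\[
\ip{\bPi_\ell-\bE_\ell}{\bX}=\sum_aD_{aa}(\mu_a-\tau)\geq\frac12\sum_a|D_{aa}|=\frac12\|\bPi_\ell-\bE_\ell\|_F^2.
\]
It follows that $\sum_\ell\|\bPi_\ell-\bE_\ell\|_F^2\leq2\alpha$.

For $\ell\geq2$, the projectors $\bm{F}=\bPi_\ell-\bPi_{\ell-1}$ and $\bm{F}'=\bE_\ell-\bE_{\ell-1}$ thus differ by at most $2\sqrt\alpha$, so $\|\bm{F}\bX\bm{F}-\bm{F}'\bX\bm{F}'\|_2\leq\omega<1$. The non-zero eigenvalues of $\bm{F}\bX\bm{F}$ are the entries of $\bmu_{I_\ell}$, all at most $-4$. By Weyl's inequality, the eigenvalues of the principal block of $\bX$ on $I_\ell$ are within $\omega$ of these entries.

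Let $\bY$ be the principal block of $\bX$ on $I_{1+j}$, plus $3(1+j)\bI$. Its eigenvalues are within $\omega$ of $1+z_{q+j}$ and $0$. The constraints and the estimate for the block $\{a_j\}$ give $|Y_{11}-1|\leq\omega$ and $|Y_{12}-z_j|\leq2\omega$. The trace then gives $|Y_{22}-z_{q+j}|\leq3\omega$. So $\|\bY-\bY_j(\bz)\|_2\leq5\omega$, and $|\lambda_2(\bY_j(\bz))|\leq6\omega$. As $\|\bY_j(\bz)\|_2\leq2$, we get $|\varphi_j(\bz)|\leq12\omega<\eta$ for every $j$, a contradiction.\qed

\begin{thebibliography}{99}\small
\bibitem{APSSS} M.~Aizenman, R.~Peled, J.~Schenker, M.~Shamis and S.~Sodin. Matrix regularizing effects of Gaussian perturbations. arXiv:1509.01799.
\bibitem{AGZ} G.~W.~Anderson, A.~Guionnet and O.~Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.
\bibitem{AYT} Y.~H.~Au-Yeung and N.-K.~Tsing. An extension of the Hausdorff--Toeplitz theorem on the numerical range. \emph{Proc. Amer. Math. Soc.} 89, 1983.
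\bibitem{Barvinok} A.~I.~Barvinok. Feasibility testing for systems of real quadratic equations. \emph{Discrete Comput. Geom.} 10, 1993.
\bibitem{Bienstock} D.~Bienstock. A note on polynomial solvability of the CDT problem. \emph{SIAM J. Optim.} 26, 2016.
\bibitem{Brockett} R.~W.~Brockett. Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. \emph{Linear Algebra Appl.} 146, 1991.
\bibitem{CDRS} V.~Chandrasekaran, T.~Duff, J.~I.~Rodriguez and K.~Shu. Lagrangian dual sections: a topological perspective on hidden convexity. arXiv:2510.06112.
\bibitem{GLZ23} C.~Garner, G.~Lerman and S.~Zhang. Spectrally constrained optimization. arXiv:2307.04069.
\bibitem{GLZ24} C.~Garner, G.~Lerman and S.~Zhang. General constrained matrix optimization. arXiv:2410.09682.
\bibitem{Gowda} M.~S.~Gowda. Optimizing certain combinations of spectral and linear/distance functions over spectral sets. arXiv:1902.06640.
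\bibitem{GP} D.~Grigoriev and D.~V.~Pasechnik. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. \emph{Comput. Complexity} 14, 2005.
\bibitem{IP} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{J. Comput. System Sci.} 62, 2001.
\bibitem{IL} M.~Ito and B.~F.~Louren\c{c}o. Eigenvalue programming beyond matrices. arXiv:2311.04637.
\bibitem{Jaggi} M.~Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. \emph{Proc. ICML}, 2013.
\bibitem{LX} Y.~Li and W.~Xie. On the partial convexification for low-rank spectral optimization: rank bounds and algorithms. arXiv:2305.07638.
\bibitem{MOA} A.~W.~Marshall, I.~Olkin and B.~C.~Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer, 2011.
\bibitem{Matsui} T.~Matsui. NP-hardness of linear multiplicative programming and related problems. \emph{J. Global Optim.} 9, 1996.
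\bibitem{MS} S.~Mittal and A.~S.~Schulz. An FPTAS for optimizing a class of low-rank functions over a polytope. \emph{Math. Program.} 141, 2013.
\bibitem{Mohan} S.~Mohan. On feasibility problems with spectral constraints. arXiv:2607.09254.
\bibitem{PV} P.~M.~Pardalos and S.~A.~Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. \emph{J. Global Optim.} 1, 1991.
\bibitem{Pataki} G.~Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Math. Oper. Res.} 23, 1998.
\bibitem{Yuan} Y.~Yuan. On a subproblem of trust region algorithms for constrained optimization. \emph{Math. Program.} 47, 1990.
\bibitem{Zhao} R.~Zhao. On the convexification of spectral sets induced by non-invariant sets. arXiv:2405.14143.
\end{thebibliography}

\end{document}
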